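# Local Minimization of Concave Rank Approximations Is NP-Hard, Even Without Spurious Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many algorithms for low-rank recovery replace the rank by a concave function of the singular values. They rest on two beliefs: that a local minimizer is easy to find, and that spurious local minima are what stands in the way of recovery. This paper shows that both fail in the worst case. We construct instances of affine rank minimization on which, for every strictly concave increasing penalty, every local minimizer is a global minimizer and has rank one. It is nevertheless NP-hard to get within an exponentially large distance of any of them. Under randomized reductions, it is hard even to find a feasible matrix of any bounded rank. The result covers the log-det heuristic, Schatten-$p$ minimization, and Iterative Concave Rank Approximation (ICRA), for all values of their parameters at once. Sparse vectors behave differently. There, local minimizers of the $\ell_p$ quasi-norm are known to be easy to find, and we prove that the problem is PLS-complete for the logarithmic penalty. We also show unconditionally that iterative reweighting can take exponentially many iterations.

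**Index Terms**—Affine Rank Minimization (ARM), Rank Approximation, Local Minimizer, Majorize-Minimize (MM), Computational Complexity.

## I. Introduction

Recovering a low-rank matrix from few linear measurements is a basic task in signal processing and control [1]. Its natural formulation is the affine rank minimization problem
$$\min_X\ \operatorname{rank}(X)\quad\text{subject to}\quad \mathcal A(X)=b. \tag{1}$$
This problem is NP-hard, and related promise problems are hard to approximate [2]. Nuclear norm minimization (NNM) is its standard convex relaxation. To improve on NNM, one often solves
$$\min_X\ F(X)=\sum_j f(\sigma_j(X))\quad\text{subject to}\quad \mathcal A(X)=b, \tag{2}$$
with $f$ concave. Common choices are $\log(1+x/\delta)$ [3], $x^p$ with $0<p<1$ [4], and $1-e^{-x/\delta}$ or $x/(x+\delta)$ [5].

The log-det heuristic [3] and the ICRA algorithm of Malek-Mohammadi, Babaie-Zadeh, and Skoglund [5] work with the lifted program
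$$\min_{X,Y,Z}\ F(Y)+F(Z)\quad\text{subject to}\quad \mathcal A(X)=b,\quad \begin{bmatrix}Y&X\\X^T&Z\end{bmatrix}\succeq0. \tag{3}$$
Starting from an NNM solution, they repeatedly minimize
$$\langle f'(Y_k),Y\rangle+\langle f'(Z_k),Z\rangle \tag{4}$$
over its feasible set. For vectors, the corresponding problem is
$$\min_x\ \sum_i f(|x_i|)\quad\text{subject to}\quad Ax=b, \tag{5}$$
and the corresponding method is reweighted $\ell_1$ minimization [6],
$$x^+\in\arg\min\Big\{\sum_i f'(|x_i|)\,|x_i'|\ :\ Ax'=b\Big\}. \tag{6}$$

These methods aim at a local minimizer, and [5, Thm. 3] asserts that iteration (4) reaches one. The remaining effort goes into avoiding bad local minima, for example by decreasing $\delta$ gradually [5], [7]. Two bodies of work support this view. For (5) with $f(x)=x^p$, Ge, Jiang, and Ye [8] showed that a local minimizer can be found in polynomial time, although a global one is NP-hard to find. For factorized low-rank models, absence of spurious local minima is a central step in proofs of efficient recovery [9], [10].

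We determine how hard local minimization is for (2) and (5). The table summarizes the answer. The entry marked [8] was known.

| Finding a local minimizer | $x^p$ | $\log(1+x)$, $\ x/(1+x)$ | $1-e^{-x}$ |
|---|---|---|---|
| Vectors, problem (5) | polynomial time [8] | PLS-complete | PLS-hard |
| Matrices, problem (2) | NP-hard | NP-hard | NP-hard |

Here PLS is the class of local search problems with a polynomial-time improvement step. No such problem is NP-hard unless NP = coNP [11]. The familiar parallel between sparse vectors and low-rank matrices [1], [12] therefore does not extend to local minimization.

The matrix result holds on instances with an ideal set of local minimizers. For all penalties and all $\delta$ simultaneously, every local minimizer is global and solves (1). No choice of penalty or of continuation schedule can avoid the hardness.

The closest earlier result is that of Ahmadi and Zhang [13], who proved that approaching a local minimizer of an indefinite quadratic over a polytope is NP-hard. Like them, and like Murty and Kabadi [14], we hide the descent directions at the apex of a cone. Their reduction designs the objective, whereas here the objective is prescribed and only the linear equations can be chosen. Hardness is also known for verifying second-order optimality under a rank constraint [15] and for computing Karush–Kuhn–Tucker (KKT) points of quadratic programs [16]. Exponential lower bounds are known for the Lasso path [17] and for $k$-means [18]. We are not aware of an earlier one for (4) or (6).

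Section II builds the matrix instances. Section III states the results, and Section IV proves them. Section V gives two counterexamples to the convergence claim of [5], and Section VI concludes.

*Notations*: The vector $\sigma(X)$ lists the singular values in nonincreasing order. Vectors of different lengths are padded with zeros before being added or compared. The tail sums of $h$ are $T_j(h)=\sum_{i>j}h_i$ for $j\ge0$. We write $h\trianglerighteq h'$ if $T_j(h)\ge T_j(h')$ for all $j$, and $h\triangleright h'$ if also $h\ne h'$. Scalar functions act on symmetric matrices through their eigenvalues, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. Local minimizers need not be strict. A solution of $Ax=b$ is *basic* if the columns of $A$ on its support are linearly independent. All problem data are rational.

## II. The Bordered Instances

### A. Properties of $f$

**Property 1.** The function $f:[0,\infty)\to\mathbb R$ is continuous, increasing, strictly concave, and differentiable on $(0,\infty)$, with $f(0)=0$.

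All the penalties above have this property, as does the whole class considered in [5]. It is preserved when $f(x)$ is replaced by $f(x/\delta)$, so we suppress $\delta$. The vector results need one more assumption, which holds for $\log(1+x)$, $x/(1+x)$, and $1-e^{-x}$.

**Property 2.** The function $f$ has Property 1, is three times continuously differentiable on $[0,1]$, and satisfies $f''(0)<0$.

### B. The main idea

Place a hard combinatorial system on the diagonal of a matrix. Problem (2) may then have many spurious local minima. Now add a small diagonal block, the *border*, whose spectrum is slightly worse than that of a true solution. Let mass move between the system and the border, and leave all off-diagonal blocks free.

The free entries allow the singular values of different blocks to add. A spurious point can then shed mass into the border without raising its rank, and its cost falls. Once all the mass is in the border, the cost can fall again, but only in a direction that reveals a solution.

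### C. The construction

Let $y\in\mathbb R^N$ be divided into $q$ *blocks* $y_1,\dots,y_q$, and let each block be divided into $r$ *groups*.

**Definition 1.** A linear system $By=d$ is a *base system of order $r$* if it requires the entries of each group to sum to 1. Its set of solutions in $\{0,1\}^N$ is denoted by $\mathcal S$.

Put
$$\lambda(y)=\sum_{i=1}^q\sigma(\operatorname{diag}y_i),\qquad e=(q,\dots,q)\in\mathbb R^r .$$
Then $\lambda(y)=e$ on $\mathcal S$. Deleting $j$ entries from a block leaves at least $r-j$ groups intact. Hence, for every real $s$,
$$By=sd\quad\Longrightarrow\quad\lambda(y)\trianglerighteq|s|\,e. \tag{7}$$

**Definition 2.** A nonincreasing vector $c$ with positive entries is a *separator* if $c\triangleright e$, and $\lambda(y)\triangleright c$ for every real solution of $By=d$ whose $\ell_\infty$ distance from $\mathcal S$ is at least $1/3$.

The *bordered instance* has as its feasible set all square matrices $X$ whose diagonal blocks are
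$$D_0=(1-s)\operatorname{diag}c,\qquad D_i=\operatorname{diag}y_i\quad(1\le i\le q), \tag{8}$$
for some real $s$ and $y$ with $By=sd$. All entries outside these blocks are free. This set is an affine space, so it has the form $\mathcal A(X)=b$. Each feasible $X$ determines its pair $(s,y)$.

### D. Two base systems

A *circuit system* is a linear system in $x_1,\dots,x_k$ in which each equation has at most three unknowns, coefficients $\pm1$, and an integer right-hand side.

Circuit satisfiability reduces to finding a 0/1 solution of such a system, with the number of solutions preserved. A NOT gate is $x+x'=1$, and the output is set to 1. An AND gate with inputs $x,x'$ and output $z$ is expressed with three new unknowns by
$$z+z_1-x=0,\qquad z+z_2-x'=0,\qquad x+z_2+z_3=1 .$$
Adding unknowns fixed at zero makes $k$ a multiple of any given $r$.

**Lemma 1.** Take a circuit system with $k=qr$. Form the groups $(x_a,1-x_a)$ and collect them into $q$ blocks of $r$ groups. The resulting base system has the separator
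$$c=(q,\dots,q,\ q-\tfrac14,\ \tfrac14)\in\mathbb R^{r+1}.$$

**Lemma 2.** Fix $g\ge1$. From a circuit system one can compute in polynomial time a base system of order one and a vector $c\in\mathbb R^{g+1}$. If the circuit system has exactly one 0/1 solution $x^*$, then:

- $\mathcal S$ has a single element $y^*$, from which $x^*$ can be read;
- every other real solution has a block with more than $g$ nonzero entries;
- $c$ is a separator.

Both lemmas are proved in Section IV-B.

## III. Complexity Analysis

### A. Absence of spurious minima

The main structural result is proved in Section IV-A.

**Theorem 1.** Consider a bordered instance in which $\mathcal S\ne\emptyset$ and $c$ is a separator. Let $f$ be any function with Property 1.

(a) Every local minimizer $X$ of (2) has $s=1$, $y\in\mathcal S$, and $\sigma(X)=e$.

(b) Feasible matrices with $\sigma(X)=e$ exist, and each is a global minimizer of both (1) and (2). If $q=1$, they are exactly the matrices $0\oplus\operatorname{diag}y$ with $y\in\mathcal S$.

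(c) If $f'(0)<\infty$, the conclusion of (a) also holds for the $X$-part of every local minimizer of (3).

*Remark 1.* Part (c) is not vacuous when $xf'(x)$ is nondecreasing on $(0,2q]$. This covers the log-det penalty for all $\delta$, and both penalties of [5] for $\delta\ge2q$. In that case $f(\exp t)$ is convex on the corresponding range. Horn's product inequalities [19, Sec. 3.3] then give $2F(X)\le F(Y)+F(Z)$ for feasible points with $Y,Z\preceq2qI$. So $(X,X,X)$ is a local minimizer of (3) for the positive semidefinite solution $X$ constructed in the proof of (b).

### B. Hardness for matrices

Call an instance *benign* if, for every $f$ with Property 1, problem (2) has a local minimizer, and each local minimizer is a global minimizer of both (1) and (2).

**Theorem 2.** The following statements hold for benign instances with $n\times n$ matrices.

(a) Fix $r\ge1$. Unless P = NP, no polynomial-time algorithm finds a matrix within Frobenius distance $2^n$ of a local minimizer of (2), even when the minimum rank is $r$. If $f'(0)<\infty$, the same holds for the $X$-parts of local minimizers of (3).

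(b) Unless NP = RP, no randomized polynomial-time algorithm finds a matrix within distance $2^n$ of a local minimizer of (2), even when there is exactly one local minimizer. Here the minimum rank grows with $n$.

(c) Fix $g\ge1$. Unless NP = RP, no randomized polynomial-time algorithm finds a feasible matrix of rank at most $g$, even when every local minimizer of (2) has rank one.

The algorithm may choose $f$ and $\delta$ after seeing the instance.

*Remark 2.* If the distance $2^n$ in (a) is replaced by $1/4$, the data are integers of size $O(n)$. The hardness is therefore strong.

### C. Sparse vectors

**Theorem 3.** For every fixed $f$ with Property 2, finding a local minimizer of (5) is PLS-hard. For $f(x)=\log(1+x)$ and $f(x)=x/(1+x)$, it is PLS-complete.

The proof, in Section IV-C, also shows that finding a local minimizer of a strictly concave quadratic over a polytope is PLS-hard.

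### D. Number of iterations

**Theorem 4.** Fix $f$ with Property 2. For every $\ell\ge1$, there is an instance of (5) with $3\ell+7$ unknowns and data of length polynomial in $\ell$ with the following behavior. The $\ell_1$ minimizer is unique. Started from it, every step of (6) has a unique solution, and none of the first $2^\ell$ iterates is a local minimizer.

*Remark 3.* The same iterates arise from (4) when the constraints force $X=\operatorname{diag}x$. Indeed, write the block matrix in (3) as the Gram matrix of vectors $l_i,r_i$. Then $Y_{ii}+Z_{ii}\ge2|x_i|$, and equality forces $l_i=\pm r_i$. So equal positive diagonal weights in (4) give $Y=Z=\operatorname{diag}|x|$, and (4) reduces to (6).

*Remark 4.* Theorems 3 and 4 use exponentially small numbers and do not rule out fast computation of approximately stationary points. On the instance of Theorem 4, a tolerance-based stopping rule can halt early at a point that is not a local minimizer.

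## IV. Proofs

### A. Proof of Theorem 1

We first remove $f$ from the problem by passing to a factorization $X=LR^T$. Factorized forms of weighted nuclear norms are also used in [20]. For matrices $L,R$ with $\rho$ columns, put
$$S(L,R)=\tfrac12(L^TL+R^TR).$$

**Definition 3.** A pair $(L,R)$ with $LR^T$ feasible is *rigid* if there is $\Omega\succ0$ such that
$$\langle\Omega,\ S(L',R')-S(L,R)\rangle>0$$
whenever $(L',R')$ is sufficiently close to $(L,R)$, the product $L'R'^T$ is feasible, and $S(L',R')\ne S(L,R)$.

**Lemma 3.** Every local minimizer of (2) on a bordered instance has a rigid factorization. If $f'(0)<\infty$, so does the $X$-part of every local minimizer of (3).

*Proof:* Let $S\ne S'$ be positive semidefinite, with $f'$ finite on the spectrum of $S$. We use Klein's inequality,
$$\operatorname{tr}f(S')<\operatorname{tr}f(S)+\langle f'(S),S'-S\rangle. \tag{9}$$
To verify it, take orthonormal eigenpairs $(\alpha_i,u_i)$ of $S$ and $(\beta_j,v_j)$ of $S'$. The right side minus the left side equals
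$$\sum_{i,j}\langle u_i,v_j\rangle^2\big[f(\alpha_i)+f'(\alpha_i)(\beta_j-\alpha_i)-f(\beta_j)\big].$$
Each bracket is nonnegative, and it is positive unless $\alpha_i=\beta_j$. Some term is positive because $\sum_{i,j}\langle u_i,v_j\rangle^2(\alpha_i-\beta_j)^2=\|S-S'\|_F^2>0$.

Let $X=U\Sigma V^T$ be a compact singular value decomposition (SVD) of a local minimizer of (2). Take $L=U\Sigma^{1/2}$, $R=V\Sigma^{1/2}$, and $\Omega=f'(\Sigma)\succ0$. The Bhatia–Kittaneh inequality [21] states that $\sigma_j(L'R'^T)\le\sigma_j(S(L',R'))$ for all $j$. For a nearby feasible pair with $S'=S(L',R')\ne\Sigma$, we get
$$F(X)\le F(L'R'^T)\le\operatorname{tr}f(S')<F(X)+\langle\Omega,S'-\Sigma\rangle .$$
Thus $(L,R)$ is rigid.

For a local minimizer of (3), write $Y=\hat L\hat L^T$, $Z=\hat R\hat R^T$, and $X=\hat L\hat R^T$. The cost is $\operatorname{tr}f(\hat L^T\hat L)+\operatorname{tr}f(\hat R^T\hat R)$. Put $\Omega_1=f'(\hat L^T\hat L)$ and $\Omega_2=f'(\hat R^T\hat R)$, and define $G\succ0$ by
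$$G^2=\Omega_1^{-1/2}\big(\Omega_1^{1/2}\Omega_2\Omega_1^{1/2}\big)^{1/2}\Omega_1^{-1/2}.$$
Then $G\Omega_1G=G^{-1}\Omega_2G^{-1}$. Call this matrix $\Omega$, and set $L=\hat LG^{-1}$ and $R=\hat RG$.

A nearby feasible pair $(L',R')$ gives a nearby feasible point of (3) through the factors $L'G$ and $R'G^{-1}$. If $S'\ne S$, at least one of the two Gram matrices changes. By (9), the cost then changes by less than $2\langle\Omega,S'-S\rangle$, so this quantity is positive. ∎

Let $L_i,R_i$ be the row blocks corresponding to (8), so that $D_i=L_iR_i^T$.

**Lemma 4.** Let $(L,R)$ be rigid. After multiplying both factors on the right by one orthogonal matrix, we have $\Omega=\operatorname{diag}\omega$ with $0<\omega_1\le\dots\le\omega_\rho$, and
$$L_i^TL_i=R_i^TR_i=\operatorname{diag}\sigma(D_i)\qquad(0\le i\le q),$$
where trailing zeros of $\sigma(D_i)$ are added or removed to give length $\rho$.

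*Proof:* Fix $i$, and put $P=L_i^TL_i$ and $Q=R_i^TR_i$. For any $K$, replacing $(L_i,R_i)$ by $(L_i\exp(tK),\,R_i\exp(-tK^T))$ preserves $D_i$. It therefore preserves feasibility, and the derivative of $\langle\Omega,S\rangle$ at $t=0$ must vanish.

For $K=P-Q$, this derivative is $\operatorname{tr}\big(\Omega(P-Q)^2\big)$. Hence $P=Q$. For skew-symmetric $K$, it is then $\operatorname{tr}\big((\Omega P-P\Omega)K\big)$. Hence $P$ commutes with $\Omega$.

Take two orthonormal common eigenvectors, with eigenvalues $\omega,\omega'$ for $\Omega$ and $p,p'$ for $P$. Rotating both $L_i$ and $R_i$ by an angle $\theta$ in their plane changes $\langle\Omega,S\rangle$ by
$$(\omega'-\omega)(p-p')\sin^2\theta .$$
If $p\ne p'$, a small rotation changes $S$, so this quantity is positive. Thus $P$ is scalar on each eigenspace of $\Omega$, and its eigenvalue does not increase as that of $\Omega$ increases.

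In any ordered eigenbasis of $\Omega$, all the matrices $L_i^TL_i=R_i^TR_i$ are therefore diagonal with nonincreasing entries. Normalizing the nonzero columns of $L_i$ and $R_i$ gives an SVD of $D_i$. ∎

*Proof of Theorem 1:* With $\omega_0=0$, summation by parts gives
$$\langle\omega,h\rangle=\sum_{j=0}^{\rho-1}(\omega_{j+1}-\omega_j)\,T_j(h)\le0\qquad\text{whenever }0\trianglerighteq h. \tag{10}$$

Take a rigid pair in the form of Lemma 4. We use two kinds of small perturbation.

- We may change the nonzero singular values of a block slightly, keeping its singular vectors. This rescales the columns of $L_i$ and $R_i$.
- If $D_i=0$, then $L_i=R_i=0$. We may replace $D_i$ by any small matrix $U\Sigma V^T$ of rank at most $\rho$, using the factors $U\Sigma^{1/2}$ and $V\Sigma^{1/2}$.

In each case below, these perturbations keep the product feasible and change $S$ by $t\operatorname{diag}h$. By (10), rigidity fails if $0\triangleright h$ and small $t>0$ is allowed. It also fails if $h\ne0$ and both signs of $t$ are allowed.

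*Case 1: $s>0$ and $0<\|y/s-y^*\|_\infty<1/3$ for some $y^*\in\mathcal S$.* Keep $s$ fixed and move $y$ to $(1-t)y+tsy^*$. In each block $y_i$, exactly $r$ entries exceed $2s/3$, and the others have modulus below $s/3$. The move applies the function
$$x\mapsto(1-t)x+ts\,\mathbf 1_{\{x>s/2\}}$$
to the singular values of $D_i$ for $i\ge1$. This description is valid for any SVD of $D_i$, so the move is of the first kind, with $h=se-\lambda(y)$. By (7), $0\trianglerighteq h$. Since $y\ne sy^*$ and the group sums equal $s$, some small entry is nonzero. Hence $T_r(h)<0$, and rigidity fails.

*Case 2: $s\ne1$ and $y\ne0$.* Move $(s,y)$ to $(1+t)(s,y)$, with either sign of $t$. This rescales every block and gives
$$h=\lambda(y)-s\operatorname{sgn}(1-s)\,c .$$
Rigidity forces $h=0$. As $\lambda(y)\ne0$, this means $0<s<1$ and $\lambda(y/s)=c$. By Definition 2, the point $y/s$ is not in $\mathcal S$, but it is at distance less than $1/3$ from $\mathcal S$. This was excluded in Case 1.

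*Case 3: $y=0$.* Then $s=0$ and $D_0=\operatorname{diag}c$. Since $c\triangleright e$, we have $\rho\ge\operatorname{rank}D_0\ge r$. Move $(s,y)$ to $t(1,y^*)$ with $y^*\in\mathcal S$. This gives $h=e-c$, so $0\triangleright h$.

*Case 4: $s=1$ and $y$ is at distance at least $1/3$ from $\mathcal S$.* Then $D_0=0$ and $\lambda(y)\triangleright c$. In particular, $\lambda(y)$ has at least as many nonzero entries as $c$, so $\rho\ge\operatorname{rank}(\operatorname{diag}c)$. Move $(s,y)$ to $(1-t)(1,y)$. This gives $h=c-\lambda(y)$, so $0\triangleright h$.

The only remaining possibility is $s=1$ and $y\in\mathcal S$. Lemma 4 then gives $L^TL=R^TR=\operatorname{diag}e$, and therefore $\sigma(X)=e$. It also gives $L_0=R_0=0$. This proves (a) and (c).

For (b), take $y\in\mathcal S$. Write $\operatorname{diag}y_i=E_iE_i^T$ with $E_i^TE_i=I_r$, and let $E$ be the stack of $0,E_1,\dots,E_q$. Then $EE^T$ is feasible and has singular values $e$.

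Now let $X$ be any feasible matrix, and let $X_{(j)}$ be its best approximation of rank at most $j$. The diagonal blocks of $X_{(j)}$ have rank at most $j$. Discarding off-diagonal blocks does not increase the nuclear norm. Together with (7), these facts give
$$T_j(\sigma(X))=\|X-X_{(j)}\|_*\ \ge\ \sum_{i=0}^qT_j(\sigma(D_i))\ \ge\ (|1-s|+|s|)\,T_j(e)\ \ge\ T_j(e).$$
So $\operatorname{rank}X\ge r$. Apply (10) with $\rho=\operatorname{rank}X$ and $\omega_j=f'(\sigma_j(X))$. By concavity,
$$rf(q)-F(X)\le\langle\omega,\ e-\sigma(X)\rangle\le0 .$$
Thus every feasible matrix with singular values $e$ is optimal for (1) and (2). If $q=1$, the proof of (a) applies to it, and $L_0=R_0=0$ gives $X=0\oplus\operatorname{diag}y$. ∎

### B. Proofs of Lemmas 1 and 2 and Theorem 2

*Proof of Lemma 1:* We have $T_j(c)=T_j(e)$ for $j<r$, and $T_r(c)=1/4$. So $c\triangleright e$.

Let $y$ be a real solution at distance at least $1/3$ from $\mathcal S$. Suppose every $x_a$ were within less than $1/3$ of $\{0,1\}$. Rounding would then leave an integer residual of modulus less than 1 in each equation. It would thus produce a point of $\mathcal S$ closer than $1/3$, a contradiction.

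Hence both entries of some group have modulus at least $1/3$. Deleting $r$ entries from its block leaves either an entry of this group or another whole group. Therefore $T_r(\lambda(y))\ge1/3$. Together with (7), this gives $\lambda(y)\triangleright c$. ∎

*Proof of Lemma 2:* We use a Sherali–Adams system without sign constraints and a flat-extension argument. A related rank gap is studied in [2].

Introduce a block $y_I$ for each nonempty set $I$ of at most $4g$ unknowns. Its entries are indexed by the 0/1 assignments on $I$ that satisfy all equations contained in $I$. Require each block to sum to 1, and require $y_I$ to be the marginal of $y_{I'}$ whenever $I\subset I'$. Let $y^*$ consist of the point masses at the restrictions of $x^*$.

Call an assignment with nonzero weight an *atom*. By marginalization, each atom on $I$ extends to an atom on any larger set $I'$ in the system.

Suppose a real solution $y\ne y^*$ has at most $g$ atoms in every block. Some block $y_I$ has an atom different from $x^*|_I$. At most $g$ coordinates suffice to distinguish the distinct assignments among $x^*|_I$ and the atoms of $y_I$. So there is a set $J$ with $|J|\le g$ on which some atom differs from $x^*|_J$.

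Enlarge $J$ by at most three unknowns at a time, as long as this increases the number of atoms. This happens at most $g-1$ times. At the end, $|J|\le4g-3$, and $J$ still carries an atom $\alpha\ne x^*|_J$.

For every $K$ with $|K|\le3$, the sets $J$ and $J\cup K$ now carry equally many atoms. So $\alpha$ has exactly one extension to an atom on $J\cup K$. These extensions are compatible. Indeed, for $a\in K$, the extension to $J\cup\{a\}$ extends further to $J\cup K$, and it must agree with the unique extension there. They define a 0/1 solution of the circuit system different from $x^*$, a contradiction. This proves the first two claims.

For the third, fix a choice of at most $g$ entries in each block. Also fix a coordinate and a sign in which $y-y^*$ is required to be at least $1/3$. Minimizing the $\ell_1$ norm of the other entries over such real solutions is a linear program of polynomial size. If it is feasible, its optimum is positive by what we just proved. The optimum is therefore at least a number $\kappa=2^{-\mathrm{poly}(k)}\le1$ that can be computed without knowing $y^*$.

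Hence $T_g(\lambda(y))\ge\kappa$ whenever $\|y-y^*\|_\infty\ge1/3$. By (7), the vector
$$c=\Big(q-\frac\kappa2,\ \frac\kappa{2g},\dots,\frac\kappa{2g}\Big)\in\mathbb R^{g+1}$$
is a separator. ∎

*Proof of Theorem 2:* (a) Given a circuit, build the bordered instance from Lemma 1 and multiply $b$ by $M=2^{n+2}$. If the circuit is satisfiable, apply Theorem 1 to the penalty $f(Mx)$. The instance is benign, and every local minimizer displays $My$ on its diagonal for some $y\in\mathcal S$.

Any matrix within distance $2^n$ then reveals $y$ by rounding. Run the supposed algorithm for its polynomial time bound, and check the resulting assignment. This decides satisfiability. Without the scaling, the same argument gives Remark 2.

(b) By Valiant and Vazirani [22], NP = RP if a randomized polynomial-time algorithm finds the satisfying input of every circuit that has exactly one. Use Lemma 1 with $q=1$ and $r=k$. For such a circuit, Theorem 1 gives exactly one local minimizer, and we conclude as in (a).

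(c) Use Lemma 2 for the same circuits. By Theorem 1, the instance is benign and all its local minimizers have rank one. A feasible matrix of rank at most $g$ must have $s=1$, because $\operatorname{diag}c$ has rank $g+1$. Each of its blocks $y_I$ has at most $g$ nonzero entries. Hence $y=y^*$. ∎

### C. Proofs of Theorems 3 and 4

Throughout this subsection, $f$ is fixed and has Property 2. The solution set of (6) is a polytope whose vertices are basic solutions of $Ax=b$.

**Lemma 5.** A feasible $x$ is a local minimizer of (5) if and only if it is the unique solution of (6) with the weights taken at $x$. Any solution $x^+\ne x$ of (6) has strictly smaller cost in (5).

*Proof:* Let $x^+\ne x$ solve (6). Along the segment from $x$ to $x^+$, the weighted norm is at most its value at $x$. Near $x$, the vector of moduli changes, so strict concavity makes the cost in (5) strictly smaller. Thus $x$ is not a local minimizer.

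Moreover, $|x^+|\ne|x|$, since otherwise their midpoint would have a smaller weighted norm than $x^+$. So the cost at $x^+$ is strictly smaller too.

Conversely, a convex piecewise linear function grows at least linearly away from a unique minimizer. The increment of the cost in (5) differs from that of the weighted norm by $o(\|x'-x\|)$. ∎

The next lemma embeds the maximization of a convex quadratic into (5).

**Lemma 6.** Let $P=\{v:h_1(v)\ge0,\dots,h_m(v)\ge0\}$ be a nonempty polytope, and let $\varphi=p_0+\sum_{j=1}^Jp_j^2$, where all $h_a$ and $p_j$ are affine. In polynomial time one can compute an instance of (5) with $m+2J+3$ unknowns, and an affine bijection $v\mapsto x(v)$ onto its feasible set, such that:

(a) If $x(v)$ is basic and $x(v^+)$ is a basic solution of (6) at $x(v)$, then $v^+$ is a vertex of $P$. If also $v\in P$, then $v^+$ maximizes $\langle\nabla\varphi(v),\cdot\rangle$ over $P$.

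(b) The $\ell_1$ minimizers are the points $x(v)$ for which $v$ minimizes $h_1$ over $P$.

*Proof:* Let $\xi(v)$ have the coordinates
$$K\pm p_j\ \ (1\le j\le J),\qquad \epsilon^{-1}+\epsilon p_0,\qquad \epsilon h_a\ \ (1\le a\le m),\qquad \epsilon\Big(K-p_0-\sum_ah_a\Big).$$
Take $K$ large and $\epsilon$ small, so that every coordinate other than the $\epsilon h_a$ is positive on $P$. The map $\xi$ is injective because $P$ is bounded. Its coordinate sum is constant, and $\xi(v)\ge0$ exactly on $P$. Hence $\|\xi(v)\|_1$ is minimized exactly on $P$, and the basic points in $P$ are its vertices.

Also,
$$\|\xi(v)\|_2^2=\text{const}+2\varphi(v)+\epsilon^2\varphi_1(v),$$
where the quadratic $\varphi_1$ does not depend on $\epsilon$. For vertices $v,v',v''$ of $P$, the number $\langle\nabla\varphi(v),v'-v''\rangle$ is a rational of polynomial length. We can therefore choose $\epsilon=2^{-\mathrm{poly}}$ so that, whenever this number is nonzero, it has the same sign as $\langle\xi(v),\xi(v')-\xi(v'')\rangle$.

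Now put $x(v)=(\tau\xi(v),\ \tau^3h_1(v))$. The basic points $v$ do not depend on $\tau$ and have polynomial length. For basic $v,v'$ and small $\tau$, the objective of (6), divided by $\tau$, is
$$f'(0)\,\|\xi(v')\|_1+\tau f''(0)\,\big\langle|\xi(v)|,|\xi(v')|\big\rangle+O(2^{\mathrm{poly}}\tau^2).$$
The norm and the inner product here are rationals of polynomial length. Recall that $f'(0)>0>f''(0)$. For a suitable $\tau=2^{-\mathrm{poly}}$, a basic minimizer must first minimize the norm, and then maximize the inner product. This proves (a).

The same comparison for $\|x(v)\|_1/\tau=\|\xi(v)\|_1+\tau^2|h_1(v)|$ proves (b). ∎

We also need an exponentially accurate polyhedral model of a parabola. It uses the sawtooth identity of [23], in the spirit of [24]. Let $P_\ell$ be the polytope of points $(z,g_1,\dots,g_\ell)$ satisfying
$$g_0=z\in[0,1],\qquad 0\le g_l\le2\min(g_{l-1},\,1-g_{l-1})\quad(1\le l\le\ell),$$
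and put $\theta=\sum_{l=1}^\ell4^{-l}g_l$. It is described by $3\ell+2$ inequalities.

**Lemma 7.** For fixed $z$, the maximum $\Theta_\ell(z)$ of $\theta$ on $P_\ell$ is attained at a unique point. The function $\Theta_\ell$ is the piecewise linear interpolant of $z(1-z)$ at the multiples of $2^{-\ell}$. In particular,
$$0\le z(1-z)-\Theta_\ell(z)\le4^{-\ell}.$$

*Proof:* We have $\Theta_0=0$ and $\Theta_\ell(z)=\max_{g_1}\frac14\big(g_1+\Theta_{\ell-1}(g_1)\big)$. By induction, the function being maximized interpolates $\frac14(2g_1-g_1^2)$, so it is strictly increasing. Its unique maximum is at $g_1=2\min(z,1-z)$, where $\frac14(2g_1-g_1^2)=z(1-z)$. This map sends each grid interval of length $2^{-\ell}$ affinely onto one of length $2^{1-\ell}$. ∎

*Proof of Theorem 3:* We reduce from local maximum cut, which is PLS-complete [25]. The input is a graph on $k$ vertices with nonnegative integer weights $w_{ab}$ of total $W\ge1$. Put
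$$\chi(u)=\sum_{\{a,b\}}w_{ab}\,|u_a-u_b| .$$
The task is to find $u\in\{\pm1\}^k$ such that no single sign flip increases $\chi$.

*Step 1: a convex function that exposes the best flip.* Let $u^{(i)}$ be $u$ with its $i$th entry halved. On $\mathbb R^k$, define
$$\chi_i(u)=\chi(u^{(i)})+\frac i{4k},\qquad\Gamma(u)=\max_i\chi_i(u).$$
Let $u\in\{\pm1\}^k$, and let $\gamma_i\in2\mathbb Z$ be the gain in $\chi$ from flipping $u_i$. Since $\chi$ is affine along each edge of the cube,
$$\chi_i(u)=\chi(u)+\frac{\gamma_i}4+\frac i{4k}.$$

Suppose $u$ is not locally optimal. The index $i$ attaining $\Gamma(u)$ then has $\gamma_i\ge2$, and every other $\chi_j(u)$ is smaller by at least $1/(4k)$. Put $\eta=1/(8kW)$, and let $\tilde u$ be $u$ with $u_i$ multiplied by $1+\eta$. Passing to $\tilde u$ decreases $\chi_i$ by $\eta\gamma_i/4$. It increases each other $\chi_j$ by at most $\eta W=1/(8k)$. Thus
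$$\Gamma(\tilde u)\le\Gamma(u)-\eta/2. \tag{11}$$

*Step 2: the quadratic program.* For all $u\in\mathbb R^k$, we can write
$$\Gamma(u)=\max_{z\in Q}H(u,z),\qquad H(u,z)=\sum_{j=1}^Jz_j\,\alpha_j(u),$$
with $\alpha_j$ affine and $Q\subset[0,1]^J$. The coordinates of $z$ are nonnegative numbers $\mu_i$ and $\zeta^\pm_{i,ab}$, subject to
$$\sum_i\mu_i=1,\qquad\zeta^+_{i,ab}+\zeta^-_{i,ab}=\mu_i .$$
Their coefficients $\alpha_j$ are $i/(4k)$ and $\pm w_{ab}(u^{(i)}_a-u^{(i)}_b)$, respectively. On the cube, $|\alpha_j|\le2W$.

Take $M=4JW$, and let $\ell$ be the least integer with $2^\ell\ge8JM^2/\eta$. Attach a copy of $P_\ell$ to each $z_j$, with its linear form $\theta_j$. Let $P$ be the product of $[-1,1]^k$ with this extension of $Q$. Define
$$\varphi=\sum_j\Big[\Big(Mz_j+\frac{\alpha_j(u)}{2M}\Big)^2+M^2(\theta_j-z_j)\Big].$$
Expanding the squares gives
$$\varphi=H(u,z)+\frac1{4M^2}\sum_j\alpha_j(u)^2+M^2\sum_j\big(\theta_j-z_j(1-z_j)\big). \tag{12}$$

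*Step 3: decoding a local minimizer.* Apply Lemma 6 to $(P,\varphi)$. By Lemmas 5 and 6, a local minimizer of (5) gives a vertex $v$ of $P$ with
$$\langle\nabla\varphi(v),v'-v\rangle\le0\qquad\text{for all }v'\in P. \tag{13}$$
Since $P$ is a product, the $u$-part of $v$ lies in $\{\pm1\}^k$.

Let $z^*$ maximize $H(u,\cdot)$ on $Q$. In (13), keep $u$ fixed, and take $z'=z+2^{-\ell}(z^*-z)$ and $\theta_j'=\Theta_\ell(z_j')$. The left side of (13) equals $\varphi(v')-\varphi(v)-M^2\|z'-z\|_2^2$. By (12) and Lemma 7,
$$2^{-\ell}\big(\Gamma(u)-H(u,z)\big)\le2JM^24^{-\ell}.$$
Hence $H(u,z)\ge\Gamma(u)-\eta/4$.

Suppose $u$ is not a locally optimal cut. Then (11) gives
$$H(\tilde u,z)\le\Gamma(\tilde u)\le H(u,z)-\eta/4 .$$
Let $u'$ be $u$ with its $i$th sign flipped. Since $H$ is affine in $u$, it follows that $H(u',z)\ge H(u,z)+1/2$. Changing only $u$ to $u'$ makes the left side of (13) equal to
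$$H(u',z)-H(u,z)+\frac1{2M^2}\sum_j\alpha_j(u)\big(\alpha_j(u')-\alpha_j(u)\big)\ \ge\ \frac12-\frac{4JW^2}{M^2}\ >\ 0 .$$
This contradiction proves PLS-hardness.

*Step 4: membership in PLS.* For $\log(1+x)$ and $x/(1+x)$, take the basic solutions as states. The weights in (6) are rational. Linear programming either certifies that the current state is the unique solution of (6), or finds a different basic solution of (6). By Lemma 5, the latter improves the cost.

Costs are ordered by the rational numbers $\prod_i(1+|x_i|)$ and $\sum_i|x_i|/(1+|x_i|)$, respectively. These have polynomial length. Scaling by $2^{\mathrm{poly}}$ and rounding gives integer costs with the same strict order. ∎

*Proof of Theorem 4:* Apply Lemma 6 with $P=P_\ell$, $h_1=z$, and
$$\varphi=z^2+\theta-z+2^{1-\ell}z .$$
The instance has $3\ell+7$ unknowns. The only point of $P_\ell$ with $z=0$ is the origin, so the $\ell_1$ minimizer is unique.

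Suppose the current iterate is a vertex at which $z<1$ is a multiple of $2^{-\ell}$. Every basic solution of the next step maximizes $(2z-1+2^{1-\ell})z'+\theta'$ over $P_\ell$. By Lemma 7, the maximum for fixed $z'$ is, up to a constant, the piecewise linear interpolant of
$$-(z'-z-2^{-\ell})^2 .$$
So there is a unique maximizer, and it has $z'=z+2^{-\ell}$. The step therefore has a unique solution.

The iterates take the values $z=0,\,2^{-\ell},\dots,1$ in turn. By Lemma 5, none with $z<1$ is a local minimizer. ∎

## V. Examples

The proof of [5, Thm. 3] concludes local minimality from the KKT conditions, descent, and concavity. The following examples show that this conclusion is false.

*Example 1.* Take $1\times1$ matrices, the constraint $X=2$, and $f(x)=1-e^{-x}$. The unique NNM starting point has $Y=Z=2$, and iteration (4) never leaves it. Along the feasible curve $Y=2\exp(t)$, $Z=2\exp(-t)$, the cost has first derivative zero at $t=0$. Its second derivative there is
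$$4f'(2)+8f''(2)=-4\exp(-2)<0 .$$
The limit is therefore not a local minimizer of (3).

*Example 2.* Take the bordered instance of Lemma 1 for a satisfiable circuit, and any $f$ with Property 1 and $f'(0)<\infty$. Every feasible matrix has trace $qr$. So the positive semidefinite matrix $X_c=\operatorname{diag}c\oplus0$ is an NNM solution.

With $Y_k=Z_k=X_c$, the objective (4) is at least
$$2|1-s|\sum_jc_jf'(c_j)+2f'(0)\|y\|_1 .$$
Here $\|y\|_1\ge|s|qr$, $\sum_jc_j=qr$, and $f'(c_j)<f'(0)$. The bound is thus minimized only at $s=0$, $y=0$. As in Remark 3, equality then forces $X=Y=Z=X_c$.

So ICRA and the log-det heuristic, started at $X_c$, remain there under every schedule for $\delta$. By Theorem 1, this point is not a local minimizer of (2) or (3) for any $\delta$.

## VI. Conclusion

Finding a local minimizer of a concave rank approximation is NP-hard for every strictly concave increasing penalty with Property 1. This holds even when all local minimizers are global and have rank one. An efficient recovery guarantee for such penalties must therefore use more than the absence of spurious minima. For sparse vectors, the same task is PLS-complete for the logarithmic penalty, and reweighting can require exponentially many iterations.

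These are worst-case results. The null spaces of the bordered instances contain rank-one matrices, so the results do not conflict with guarantees under restricted isometry or spherical section assumptions. Whether local minimization remains NP-hard for matrix completion is left open.
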